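\documentclass[12pt]{amsart}
\usepackage{times,amssymb}
\usepackage{enumerate}

\parskip=\smallskipamount

\newtheorem{Thm}{Theorem}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}

\theoremstyle{definition}
\newtheorem{Remark}[Thm]{Remark}
\newtheorem{Example}[Thm]{Example}

\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mf}[1]{\mathbb{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Prob}[1]{\mathbb{P}\left(#1\right)}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\adj}{adj}

\title{Almost sure limits of permuted products of exponentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

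\begin{document}

\begin{abstract}
Consider a triangular array $\set{A_{i,n}}$ of $d \times d$ complex matrices, with $\max_i \norm{A_{i,n}} = o(n)$ and with row averages tending to $A$. Multiply the exponentials $e^{A_{i,n}/n}$ from each row in a uniformly random order, independently for different rows. We determine which constant matrices $M$ are the almost sure limit of these products for some such array. They are exactly those for which $\det M = e^{\tr A}$ holds on each generalized eigenspace of $M$ separately. Each of them is attained with only two distinct matrices per row, and with any prescribed bound on the norms that grows faster than $\sqrt{n \log n}$. The proof of necessity assumes no bound on the partial products.
\end{abstract}

\maketitle

\section{Introduction}

Let $A \in M_d(\mf{C})$, and consider the triangular arrays $\set{A_{i,n} : 1 \leq i \leq n}$ in $M_d(\mf{C})$ for which
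\begin{equation}
\label{Eq:Array}
\frac{1}{n} \sum_{i=1}^n A_{i,n} \rightarrow A, \qquad L^\infty_n = \max_{1 \leq i \leq n} \norm{A_{i,n}} = o(n).
\end{equation}
The second condition only asks that the individual exponents $A_{i,n}/n$ be small. Take independent, uniformly distributed permutations $\sigma_n \in S(n)$, and form the permuted products
\[
\Pi_n = \prod_{i=1}^n e^{A_{\sigma_n(i),n}/n}.
\]
Anshelevich and Nguyen \cite{AN} proved that under stronger restrictions on the growth of the array, $\Pi_n \rightarrow e^A$ almost surely. For faster growth one might expect $\Pi_n$ simply to stay random. But it can also settle down at a matrix other than $e^A$. So we ask: \emph{given $A$, which matrices $M$ can be the almost sure limit of $\Pi_n$?}

The one obvious constraint is $\det M = e^{\tr A}$. It turns out that this identity has to hold separately on each generalized eigenspace of $M$, and that there is no other constraint. Below, the Riesz projection of an eigenvalue is the projection onto its generalized eigenspace along the other ones. A \emph{resolution of the identity} is a family of idempotents $E_1, \ldots, E_p$, not necessarily Hermitian, with sum $1$ and with $E_a E_b = 0$ for $a \neq b$.

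\begin{Thm}
\label{Thm:Main}
For $A, M \in M_d(\mf{C})$, the following are equivalent.
\begin{enumerate}[(a)]
\item
For some array satisfying \eqref{Eq:Array}, $\Pi_n \rightarrow M$ almost surely.
\item
For every eigenvalue $\lambda$ of $M$, with algebraic multiplicity $r$ and Riesz projection $E$,
\[
\lambda^r = e^{\tr(E A)}.
\]
\item
The pair $(A, M)$ is a limit of pairs $\left(S, \exp \sum_a E_a S E_a\right)$, where $S \in M_d(\mf{C})$ and $\set{E_a}$ is a resolution of the identity.
\end{enumerate}
If these conditions hold and $b_n / \sqrt{n \log n} \rightarrow \infty$, the array in (a) can be chosen to have $L^\infty_n = o(b_n)$ and at most two distinct elements in each row.
\end{Thm}

The growth rate in the last statement is optimal up to the logarithmic factor, and without the assumption $L^\infty_n = o(n)$ only the obvious constraint remains; see Example~\ref{Example:Sharp}.

Most of the work is in the implication (a) $\Rightarrow$ (b). It follows from an estimate for a single row, whose constants do not depend on the length of the row.

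\begin{Thm}
\label{Thm:Rigid}
Let $A, M \in M_d(\mf{C})$ with $M$ invertible, and let $\lambda$ be an eigenvalue of $M$, with algebraic multiplicity $r$ and Riesz projection $E$. There are constants $C, \eta_0 > 0$, depending only on $d$, $A$ and $M$, with the following property. Suppose that $0 < \eta \leq \eta_0$, and that $X_1, \ldots, X_n \in M_d(\mf{C})$ satisfy
\begin{equation}
\label{Eq:Hyp}
\max_i \norm{X_i} \leq \eta, \quad \Bigl\| \sum_{i=1}^n X_i - A \Bigr\| \leq \eta, \quad \mathbb{P} \Bigl( \Bigl\| \prod_{i=1}^n e^{X_{\sigma(i)}} - M \Bigr\| > \eta \Bigr) \leq \frac{\eta^2}{n},
\end{equation}
where $\sigma$ is uniform in $S(n)$. Then there is an idempotent $E_*$ with
\begin{equation}
\label{Eq:Commute}
\norm{E_* - E} \leq C \eta, \qquad \sum_{i=1}^n \norm{[X_i, E_*]}^2 \leq C \eta^2,
\end{equation}
and moreover $\abs{\lambda^r - e^{\tr(EA)}} \leq C \eta$.
\end{Thm}

Here is what Theorem~\ref{Thm:Main} says in a few special cases.

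\begin{Example}
Let
\[
A = \begin{pmatrix} 0 & 1 \\ 1 & 0 \end{pmatrix}, \qquad A_{i,n} = A + (-1)^i n^{2/3} \begin{pmatrix} \ii & 0 \\ 0 & 2 \ii \end{pmatrix}.
\]
This array satisfies \eqref{Eq:Array}. By Lemma~\ref{Lemma:Average}, its permuted products converge almost surely to the identity, and not to $e^A$.
\end{Example}

\begin{Example}
A matrix $M$ with $d$ distinct eigenvalues is a limit if and only if these eigenvalues are the exponentials of the corresponding diagonal entries of $A$, written in an eigenbasis of $M$. So such a limit is determined by its eigenvectors. On the other hand, by a theorem of Fillmore \cite{Fillmore}, a non-scalar $A$ is similar to a matrix with any prescribed diagonal of sum $\tr A$. For such $A$, any $d$ numbers with product $e^{\tr A}$ are therefore the eigenvalues of some limit.
\end{Example}

\begin{Example}
For $A = 0$, the limits are the matrices in which each eigenvalue of algebraic multiplicity $r$ is an $r$th root of unity. If $d = 2$, these are the unipotent matrices and their negatives. In particular, passing to the limit in (c) is essential.
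\end{Example}

To construct the limits, we add to $A$ a large term of alternating sign. After a random permutation, it produces a fast rotation which averages out the off-diagonal part of $A$. Letting the axes of rotation degenerate gives the remaining matrices in (b). In Theorem~\ref{Thm:Rigid}, the difficulty is that the partial products may be very large although the full product is not. Conjugations by the partial products define many norms on $M_d(\mf{C})$, and we use the fact that in any finite family of norms, all but $d^2$ are dominated by the others. Together with martingale estimates, this gives the idempotent $E_*$. It also shows that the error in (b) can accumulate only in a bounded number of stretches of the product. A stopping time argument then removes these exceptions.

\begin{Remark}[Literature review]
The closest work is \cite{AN}, which extends \cite{AP}. With $L^1_n = \frac{1}{n} \sum_i \norm{A_{i,n}}$, its matrix theorem gives almost sure convergence to $e^A$, and in fact of the partial products to the path $e^{tA}$, provided that $(L^1_n)^{4+\delta} e^{3 L^1_n} L^\infty_n = o(n)$ for some $\delta > 0$ and $(L^1_n)^3 e^{3 L^1_n} L^\infty_n = o(n/\log n)$. Products built from a single sequence are treated in \cite{EH}, and concentration for independent factors in \cite{HW,KMS,HNTW}. These papers give sufficient conditions for closeness to the expected limit. We are not aware of earlier work asking which other limits are possible.

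The averaging mechanism in Lemma~\ref{Lemma:Average} is not new. In quantum control, the replacement of a generator $S$ by $\sum_a E_a S E_a$ is known as Zeno dynamics \cite{FLP}. Such averaging can be caused by strong noise \cite{Pascazio} or by random pulses \cite{VK,HBY}, and it also underlies stabilization by noise \cite{ACW}. The lemma adapts it to random permutations. Our contribution is the description (b) of the closure of the resulting set, and the proof that no array satisfying \eqref{Eq:Array} produces anything else. Two further ideas are borrowed: the splitting of a sum into a forward and a backward martingale, from Lyons and Zheng \cite{LZ}, and the use of a stopping time to turn one large increment into two, from Hoffmann-J{\o}rgensen \cite{HJ}.
\end{Remark}

\begin{Remark}
The proof of (a) $\Rightarrow$ (b) uses only that $\liminf_n n \, \Prob{\norm{\Pi_n - M} > \eta} = 0$ for every $\eta > 0$. We have not proved that convergence in probability alone implies (b). Also, Theorem~\ref{Thm:Main} describes the limits as the array varies; it is not a convergence criterion for a given array.
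\end{Remark}

Section~\ref{Sec:Existence} contains the constructions. In Section~\ref{Sec:Rigidity} we prove Theorem~\ref{Thm:Rigid}, complete the proof of Theorem~\ref{Thm:Main}, and examine the growth conditions. Throughout, $\norm{\cdot}$ is the operator norm and $\norm{\cdot}_2$ is the Hilbert--Schmidt norm.

\section{Existence results}
\label{Sec:Existence}

\begin{Lemma}
\label{Lemma:Average}
Let $S \in M_d(\mf{C})$, let $E_1, \ldots, E_p$ be a resolution of the identity, and put $\Delta = \sum_a E_a S E_a$ and $J = \ii \sum_a a E_a$. Let $\theta_n > 0$ satisfy $\theta_n \rightarrow 0$ and $n \theta_n^2 / \log n \rightarrow \infty$, and let
\[
A_{i,n} = S + (-1)^i n \theta_n J.
\]
Then for every $\eps > 0$ and all large $n$, $\Prob{\norm{\Pi_n - e^\Delta} > \eps} \leq n^{-2}$.
\end{Lemma}

\begin{proof}
Write $\theta = \theta_n$, $\xi_k = (-1)^{\sigma_n(k)}$ and $x_k = \xi_1 + \cdots + \xi_k$. Then $(x_k)$ is a simple random walk conditioned to end at $0$ or at $-1$, according to the parity of $n$. The conditioning event has probability at least $1/(n+1)$.

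The matrices $e^{xJ}$, $x \in \mf{R}$, are uniformly bounded. By Duhamel's formula, and since $\theta \geq 1/n$ for large $n$,
\[
e^{S/n \pm \theta J} = \bigl(1 + S/n + O(\theta/n)\bigr) e^{\pm \theta J}.
\]
Move all the factors $e^{\pm \theta J}$ to the right. As $e^{\theta x_n J} = 1 + O(\theta)$, we get
\[
\Pi_n = \prod_{k=0}^{n-1} \Bigl(1 + \frac{S_k}{n}\Bigr) + O(\theta), \qquad S_k = e^{\theta x_k J} S e^{-\theta x_k J} = \sum_{a,b} e^{\ii (a - b) \theta x_k} E_a S E_b.
\]
Let $\varphi = (a - b) \theta$ with $a \neq b$, and $z_k = e^{\ii \varphi x_k}$. From $z_{k+1} = z_k (\cos \varphi + \ii \xi_{k+1} \sin \varphi)$ we obtain
\[
(1 - \cos \varphi) \sum_{k < j} z_k = z_0 - z_j + \ii \sin \varphi \sum_{k < j} z_k \xi_{k+1}.
\]
For the unconditioned walk, the last sum is a martingale with increments of modulus $1$. By the Azuma--Hoeffding inequality, each of its real and imaginary parts exceeds $4 \sqrt{n \log n}$ in absolute value with probability at most $2 n^{-8}$. Take the union over $j \leq n$ and over $a, b$, and multiply by $n + 1$ for the conditioning. For large $n$, outside an event of probability at most $n^{-2}$,
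\begin{equation}
\label{Eq:Averaged}
\max_{j \leq n} \Bigl\| \frac{1}{n} \sum_{k < j} (S_k - \Delta) \Bigr\| = O \Bigl( \frac{1}{n \theta^2} + \sqrt{\frac{\log n}{n \theta^2}} \Bigr) = o(1).
\end{equation}
Finally,
\[
\prod_{k=0}^{n-1} \Bigl(1 + \frac{S_k}{n}\Bigr) - \Bigl(1 + \frac{\Delta}{n}\Bigr)^n = \sum_{k=0}^{n-1} \Bigl[ \prod_{j < k} \Bigl(1 + \frac{S_j}{n}\Bigr) \Bigr] \frac{S_k - \Delta}{n} \Bigl(1 + \frac{\Delta}{n}\Bigr)^{n-1-k}.
\]
The two outer factors in the sum are bounded, and change by $O(1/n)$ when $k$ increases by $1$. So summation by parts bounds the sum by a constant multiple of \eqref{Eq:Averaged}.
\end{proof}

\begin{Prop}
\label{Prop:Closure}
In Theorem~\ref{Thm:Main}, (b) implies (c).
\end{Prop}

\begin{proof}
We use idempotents of rank one, for which $\exp \sum_k E_k S E_k = \sum_k e^{\tr(E_k S)} E_k$. They will be chosen inside the generalized eigenspaces of $M$, and only the corresponding diagonal blocks $EAE$ of $A$ will be perturbed. So we may assume that $M$ has a single eigenvalue $\lambda$. By (b), $\lambda = e^\mu$ for some $\mu$. Replacing $(A, M)$ by $(A - \mu, e^{-\mu} M)$, we reduce to the case
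\[
M = 1 + T, \quad T \text{ nilpotent}, \quad \tr A \in 2 \pi \ii \mf{Z}.
\]
The case $d = 1$ is trivial, so let $d \geq 2$. Since (c) is a closed condition, after a small perturbation we may assume that $T^{d-1} \neq 0$. After adding to $A$ a small multiple of the traceless matrix $(T^{d-1})^*$, we may also assume that $\tr(A T^{d-1}) \neq 0$.

Choose a basis in which $T$ is the companion matrix of $z^d$. For a monic polynomial $p$ of degree $d$, let $T_p$ be its companion matrix, and let $q_{S,p}(z) = \tr (S \adj(z - T_p))$. In particular
\[
q_{S, z^d}(z) = \sum_{j=0}^{d-1} \tr(S T^j) z^{d-1-j}.
\]
Put $q = q_{A, z^d}$, so that $q(0) \neq 0$. Since $1, T, \ldots, T^{d-1}$ are linearly independent, the linear map $S \mapsto q_{S, z^d}$ is onto the polynomials of degree less than $d$. Therefore, whenever $p \rightarrow z^d$ and $\tilde{q} \rightarrow q$, $\deg \tilde q < d$, we can find $S \rightarrow A$ with $q_{S,p} = \tilde{q}$. If $p$ has simple roots $z_1, \ldots, z_d$, and $E_k$ are the Riesz projections of $T_p$, then taking residues gives $\tr(E_k S) = \tilde{q}(z_k)/p'(z_k)$.

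We claim that there are polynomials $p \rightarrow z^d$ with simple roots, for which all the numbers $\rho_k = q(z_k)/p'(z_k)$ are purely imaginary. Assume this for the moment. We have $\sum_k \rho_k = \tr A \in 2 \pi \ii \mf{Z}$. So there are $c_k$ with $\abs{c_k} \leq \pi d$, $\sum_k c_k = 0$ and $\rho_k + c_k \in 2 \pi \ii \mf{Z}$. Let
\[
\tilde{q}(z) = q(z) + \sum_{k=1}^d \bigl(c_k + \log(1 + z_k)\bigr) \frac{p(z)}{z - z_k}.
\]
Each $p(z)/(z - z_k)$ tends to $z^{d-1}$, and the $c_k$ are bounded with sum zero, so $\tilde{q} \rightarrow q$. For the corresponding $S \rightarrow A$,
\[
\sum_k e^{\tr(E_k S)} E_k = \sum_k (1 + z_k) E_k = 1 + T_p \rightarrow M.
\]

To prove the claim, for $x \in \mf{C}^d$ near $x^0 = (1, 2, \ldots, d)$ put $f_x(z) = \prod_j (z - x_j)$ and
\[
\Phi(x, \delta) = \Bigl( \frac{q(\delta x_k)}{f_x'(x_k)} \Bigr)_{k=1}^{d-1} \in \mf{C}^{d-1}.
\]
We check that $\partial_x \Phi(x^0, 0)$ is onto. Write $f = f_{x^0}$. Variations of $x$ correspond bijectively to variations $\dot{f}$ of $f$ of degree less than $d$. The $k$th component of $\Phi(x, 0)$ is the residue of $q(0)/f_x$ at $x_k$. So a variation in the kernel makes $d - 1$ of the residues of $\dot{f}/f^2$ vanish. As $\dot{f}/f^2 = O(z^{-d-1})$ at infinity, the last residue vanishes too. Thus $\dot{f}/f^2$ has a rational primitive which is $O(z^{-d})$ and has at most simple poles, at the roots of $f$. Such a primitive is a constant multiple of $1/f$. So the kernel has dimension at most one, as required.

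By the implicit function theorem, for small $\delta \in \mf{C}$ there is $x(\delta) \rightarrow x^0$ with $\Phi(x(\delta), \delta) = \Phi(x^0, 0) \in q(0) \mf{R}^{d-1}$. Take $z_k = \delta x_k(\delta)$. Then $\rho_k \in q(0) \delta^{1-d} \mf{R}$ for $k < d$. Let $\delta \rightarrow 0$ along a ray on which $q(0) \delta^{1-d}$ is purely imaginary. Then $\rho_1, \ldots, \rho_{d-1}$ are purely imaginary, and so is $\rho_d = \tr A - \sum_{k < d} \rho_k$.
\end{proof}

\begin{proof}[Proof of (c) $\Rightarrow$ (a) and of the last statement in Theorem~\ref{Thm:Main}]
Choose $\theta_n$ as in Lemma~\ref{Lemma:Average} with $n \theta_n = o(b_n)$. For each $j$, (c) provides $S$ and $\set{E_a}$ with $\norm{S - A} < 1/j$ and $\norm{e^\Delta - M} < 1/j$. Consider the array which the lemma builds from these data. There is $n_j$ such that for $n \geq n_j$, its row average is within $2/j$ of $A$, and
\[
L^\infty_n \leq \min(b_n, n)/j, \qquad \Prob{\norm{\Pi_n - M} > 2/j} \leq n^{-2}.
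\]
We may take $n_j$ strictly increasing. Use the rows of the $j$th array for $n_j \leq n < n_{j+1}$, and zero rows for $n < n_1$. The Borel--Cantelli lemma finishes the proof.
\end{proof}

\section{Rigidity results}
\label{Sec:Rigidity}

\begin{Remark}[Setup]
Fix the data of Theorem~\ref{Thm:Rigid}. The constants $C$, and those in $O(\cdot)$, depend only on $d$, $A$, $M$, and $\eta$ is small in terms of the same data. Write $u_i = e^{X_i}$ and $\Ad(g) Z = g Z g^{-1}$. Call a matrix $Q$ \emph{good} if $\norm{Q - M} \leq \eta$, and \emph{bad} otherwise. Every good $Q$ has $\norm{Q} \norm{Q^{-1}} \leq \kappa$, where $\kappa = 4 \norm{M} \norm{M^{-1}}$. Put
\[
D = d^2, \qquad m = 2 D^2 + 1, \qquad K = D \kappa^2.
\]
We may assume that $m$ divides $n$. Indeed, after appending $(m-1) n$ zero matrices, \eqref{Eq:Hyp} holds with $\sqrt{m} \, \eta$ in place of $\eta$.

We will repeatedly use the following form of the last condition in \eqref{Eq:Hyp}.
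\begin{itemize}
\item[$(\ast)$]
Suppose that for each $i$ we multiply $u_1, \ldots, u_n$ in a random order, chosen by a rule which may single out the label $i$, but is otherwise symmetric in the labels. Then the sum over $i$ of the probabilities that the product is bad is at most $\eta^2$.
\end{itemize}
This holds because for a uniformly random $i$, the resulting order is uniform.
\end{Remark}

\begin{Lemma}
\label{Lemma:Norms}
Let $\norm{\cdot}_{(0)}, \ldots, \norm{\cdot}_{(m-1)}$ be any norms on $M_d(\mf{C})$. For all but at most $D$ indices $b$,
\[
\norm{Z}_{(b)} \leq D \max_{a \neq b} \norm{Z}_{(a)} \quad \text{for all } Z.
\]
\end{Lemma}

\begin{proof}
Otherwise, for $D + 1$ indices $b$ there are $Z_b$ with $\norm{Z_b}_{(b)} = 1$ and $\norm{Z_b}_{(a)} < 1/D$ for $a \neq b$. These matrices are linearly dependent. Dividing by the largest coefficient, we write one of them, $Z_a$, as a combination of the other $D$ with coefficients of modulus at most $1$. Then $\norm{Z_a}_{(a)} < 1$, a contradiction.
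\end{proof}

To construct $E_*$, it is convenient to generate the random order by independent uniform points $y = (y_1, \ldots, y_n)$ on the circle $\mf{R}/\mf{Z}$. Let $f$ be a bounded measurable matrix-valued function of $y$, and $I$ an arc. Resample the points $y_j \in I$, $j \neq i$, independently and uniformly in $I$, and leave the other points $y_j$, $j \neq i$, where they are. Put $y_i$ at the beginning of $I$, uniformly in $I$, or at the end of $I$. Denote the resulting three averages of $f$ by $f_{i,I}^-$, $f_{i,I}^\circ$ and $f_{i,I}^+$, and let
\[
\partial_{i,I}^\pm f = f_{i,I}^\pm - f_{i,I}^\circ.
\]
These are functions of $(y_j)_{j \neq i}$. A point put at an endpoint is regarded as lying just inside $I$.

\begin{Lemma}
\label{Lemma:Jumps}
For every fixed arc $(s', s'')$,
\[
\int_{s'}^{s''} \sum_{i=1}^n \Ex \bigl\| \partial_{i, (s, s'')}^- f \bigr\|_2^2 \, ds \leq \Ex \norm{f - M}_2^2.
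\]
The same holds with $\partial^+_{i, (s', s)} f$ in the integrand.
\end{Lemma}

\begin{proof}
Average $f$ over the positions in $(s, s'')$ of the points which lie in that arc. As $s$ increases from $s'$ to $s''$, these averages form a martingale: they are the conditional expectations of $f$ given the labels and positions of the points outside the arc. This martingale is continuous except at $s = y_i$, where it jumps by $\partial_{i, (y_i, s'')}^- f$. The expected sum of the squared jumps is at most the variance of $f$. Since $y_i$ is uniform and independent of the other points, this expected sum is the integral in the statement. The second claim is symmetric.
\end{proof}

\begin{Prop}
\label{Prop:Commute}
There is an idempotent $E_*$ satisfying \eqref{Eq:Commute}.
\end{Prop}

\begin{proof}
It is enough to find a good matrix $N$ with $\sum_i \norm{[u_i, N]}^2 \leq C \eta^2$. Indeed, let $E_*$ be the Riesz projection of $N$ for a fixed small circle around $\lambda$. The resolvent integral gives $\norm{E_* - E} \leq C \eta$ and $\norm{[u_i, E_*]} \leq C \norm{[u_i, N]}$. The power series for $X_i = \log u_i$ then gives $\norm{[X_i, E_*]} \leq C \norm{[u_i, E_*]}$.

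Take cut points $s_a$, $a \in \mf{Z}/m\mf{Z}$, with $s_a$ uniform in $[a/m, (a+1)/m)$, independent of each other and of $y$. Let $I_a = (s_a, s_{a+1})$. If $f$ is a function of $y$ and of the cut points other than $s_a$, then conditioning on those cut points and applying Lemma~\ref{Lemma:Jumps} gives
\begin{equation}
\label{Eq:Jumps}
\sum_i \Ex \bigl\| \partial^-_{i, I_a} f \bigr\|^2 + \sum_i \Ex \bigl\| \partial^+_{i, I_{a-1}} f \bigr\|^2 \leq C \Ex \norm{f - M}^2.
\end{equation}
Let $g(s, s')$ be the product of the $u_j$ with $y_j \in (s, s')$, in the order in which the points occur. Let $Q_a$ be the product around the whole circle, starting from $s_a$. For $a \neq 0$ put $U_a = g(s_0, s_a)$ and $V_a = g(s_a, s_0)$, so that
\[
Q_a = V_a U_a = \Ad(V_a) Q_0 = \Ad(U_a^{-1}) Q_0.
\]
Let $F = Q_0$ if $Q_0$ is good, and $F = M$ otherwise. Let $\mc{P}$ be the $\sigma$-field which records the cut points and, for each $j$, the arc $I_a$ containing $y_j$. Define
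\[
N = \Ex[F \mid \mc{P}], \qquad N_i^- = \Ex[F^-_{i, I_0} \mid \mc{P}], \qquad N_i^+ = \Ex[F^+_{i, I_{m-1}} \mid \mc{P}].
\]
The matrix $N$ is always good. In $N_i^-$ the factor $u_i$ comes first, and in $N_i^+$ it comes last. Since $(u_i R) u_i = u_i (R u_i)$ for any $R$, only bad products contribute to $N_i^- u_i - u_i N_i^+$. So by $(\ast)$,
\begin{equation}
\label{Eq:First-last}
\sum_i \Ex \norm{N_i^- u_i - u_i N_i^+}^2 \leq C \eta^2.
\end{equation}
Now move $y_i$ around the circle, placing it alternately at a cut point and uniformly in the next arc. This shows that each of $N_i^\pm - N$ is a signed sum of at most $2m$ terms $\Ex[\partial^\pm_{i, I_a} F \mid \mc{P}]$. The only cut point on which $F$ depends is $s_0$, and $\norm{F - M} \leq \eta$. So \eqref{Eq:Jumps} controls all of these terms, except those coming from $\partial^-_{i, I_0} F$ and $\partial^+_{i, I_{m-1}} F$. We control these two on an event of probability bounded below.

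Let $H$ be the event that all the $Q_a$ are good and that for all $Z$,
\begin{equation}
\label{Eq:H}
\norm{Z} \leq K \max_{a \neq 0} \norm{\Ad(V_a) Z}, \qquad \norm{Z} \leq K \max_{a \neq 0} \norm{\Ad(U_a^{-1}) Z}.
\end{equation}
We claim that $\Prob{H} \geq 1/(2m)$. With probability at least $1/2$, all the $Q_a$ are good. Apply Lemma~\ref{Lemma:Norms} to the norms $\norm{\Ad(U_a^{-1}) Z}$, $0 \leq a < m$, where $U_0 = 1$. For some $b$ and all $Z$ we get $\norm{Z} \leq D \max_{a \neq b} \norm{\Ad(U_a^{-1} U_b) Z}$. The matrix $U_a^{-1} U_b$ is one of $g(s_a, s_b)$ and $g(s_b, s_a)^{-1}$, and $g(s_a, s_b) = Q_a g(s_b, s_a)^{-1}$. So \eqref{Eq:H} holds with $s_b$ in the role of $s_0$. The claim follows, since the model is invariant under rotation by $1/m$.

Write $\partial_i = \partial^-_{i, I_0}$. Let $V_a^{(i)}$ be $V_a$ with the factor $u_i$ omitted, if it is present. Let $H_i$ be the event that
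\[
\norm{Z} \leq 2 K \max_{a \neq 0} \bigl\| \Ad(V_a^{(i)}) Z \bigr\| \quad \text{for all } Z.
\]
Let $G$ be the event that $Q_a$ is good for all $a \neq 0$, and put $f_a = Q_a \one_G$ for all $a$. For $a \neq 0$, the function $f_a$ does not depend on $s_0$, and $\Ex \norm{f_a - M}^2 \leq C \eta^2$. So by \eqref{Eq:Jumps},
\begin{equation}
\label{Eq:Far}
\sum_i \Ex \norm{\partial_i f_a}^2 \leq C \eta^2, \qquad a \neq 0.
\end{equation}
In all the configurations over which $\partial_i$ averages, $V_a$ equals the same matrix $V_a^{(i)}$, and so $f_a = \Ad(V_a^{(i)}) f_0$. On $H_i$ this has two consequences. First, $\norm{\partial_i f_0} \leq 2K \max_{a \neq 0} \norm{\partial_i f_a}$. Second, $F - f_0$ is bounded by $C$ in these configurations. Moreover $F - f_0$ vanishes unless some $Q_a$ is bad. Let $\chi$ be the indicator of this last event. Since $\partial_i F$ is always bounded, we conclude that
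\begin{equation}
\label{Eq:Pointwise}
\norm{\partial_i F}^2 \leq C \Bigl( \sum_{a \neq 0} \norm{\partial_i f_a}^2 + \chi^-_{i, I_0} + \chi^\circ_{i, I_0} + \one_{H_i^c} \Bigr).
\end{equation}
By $(\ast)$, $\sum_i \Ex [\chi^-_{i, I_0} + \chi^\circ_{i, I_0}] \leq 2 m \eta^2$.

To handle the last term, let $y'$ be a copy of $y$ which is conditionally independent of it given $\mc{P}$. For $a \neq 0$, consider the product $V_a^{(i)}(y') U_a(y)$, with $u_i$ inserted in front if it is missing. If this product and $Q_a(y) = V_a(y) U_a(y)$ are both good, then $V_a^{(i)}(y') V_a(y)^{-1} = 1 + O(\eta)$. If this is so for all $a \neq 0$, and $y \in H$, then $y' \in H_i$. Therefore by $(\ast)$,
\[
\sum_i \Prob{y \in H, \ y' \notin H_i} \leq m \eta^2.
\]
Together with Jensen's inequality, \eqref{Eq:Far} and \eqref{Eq:Pointwise}, this gives
\[
\sum_i \Ex \Bigl[ \one_H \norm{\Ex[\partial_i F \mid \mc{P}]}^2 \Bigr] \leq \sum_i \Ex \Bigl[ \one_H(y) \norm{(\partial_i F)(y')}^2 \Bigr] \leq C \eta^2.
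\]
The same bound holds for $\partial^+_{i, I_{m-1}} F$ by the mirror argument. It uses $U_a^{-1}$ in place of $V_a$, the second inequality in \eqref{Eq:H}, and the products $V_a(y) U_a^{(i)}(y')$ with a missing $u_i$ inserted at the end.

We have shown that $\Ex [\one_H \sum_i \|N_i^\pm - N\|^2] \leq C \eta^2$. By \eqref{Eq:First-last}, also $\Ex [\one_H \sum_i \norm{[u_i, N]}^2] \leq C \eta^2$. As $\Prob{H} \geq 1/(2m)$, some outcome provides the required $N$.
\end{proof}

\begin{Remark}[Setup, continued]
Fix $E_*$ as in the proposition. Put $\gamma_i = \norm{[X_i, E_*]}$ and $B_i = E_* X_i (1 - E_*)$. Then
\[
\sum_i \gamma_i^2 \leq C \eta^2, \qquad \norm{B_i} \leq C \gamma_i, \qquad \Bigl\| \sum_i B_i \Bigr\| \leq C.
\]
For $Z$ in a fixed small neighborhood of $M$, let $E(Z)$ be the Riesz projection of $Z$ for the circle around $\lambda$. Let
\[
\Gamma(Z) = E(Z) E_* \bigl(E_* E(Z) E_* + 1 - E_*\bigr)^{-1}
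\]
be the idempotent with the range of $E(Z)$ and the kernel of $E_*$. The function $\alpha(Z) = \Gamma(Z) - E_*$ is holomorphic, and satisfies $\alpha = (1 - E_*) \alpha E_*$ and $\norm{\alpha(Z)} \leq C (\eta + \norm{Z - M})$.

For $\sigma \in S(n)$, let $X(t) = X_{\sigma(k)}$ and $B(t) = B_{\sigma(k)}$ for $k - 1 < t \leq k$. Let $g_t$ solve $g_t' = g_t X(t)$, $g_0 = 1$, and put $P = g_n$ and $P_t = g_t^{-1} P g_t$. At integer times, $g_k = u_{\sigma(1)} \cdots u_{\sigma(k)}$. We also put $h_k = u_{\sigma(k+1)} \cdots u_{\sigma(n)}$. Then
\[
P_k = h_k g_k = \Ad(g_k^{-1}) P = \Ad(h_k) P
\]
is the product corresponding to the cyclic shift of $\sigma$ by $k$. Let $\Omega$ be the set of those $\sigma$ for which all the $P_k$ are good. It is invariant under cyclic shifts, and $\Prob{\Omega^c} \leq \eta^2$. For $\sigma \in \Omega$, we have $\norm{P_t - M} \leq C \eta$ for all $t \in [0,n]$. So we may define
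\[
\Gamma_t = \Gamma(P_t), \qquad \alpha_t = \alpha(P_t) = O(\eta), \qquad \psi_\sigma(t) = \int_0^t \tr \bigl(\alpha_s B(s)\bigr) \, ds.
\]
\end{Remark}

The next lemma shows that $\psi_\sigma(n)$ is the error in condition (b), and that it is built up almost locally.

\begin{Lemma}
\label{Lemma:Phase}
Let $\sigma \in \Omega$.
\begin{enumerate}[(i)]
\item
$\det \left(P|_{\ran E(P)}\right) = \exp \bigl( \tr (E_* \sum_i X_i) + \psi_\sigma(n) \bigr)$.
\item
If $\tilde{\sigma} \in \Omega$ agrees with $\sigma$ on $\set{1, \ldots, j}$, then $\abs{\psi_\sigma(j) - \psi_{\tilde{\sigma}}(j)} \leq C \eta$.
\item
There are matrices $c_i, c_i' = O(\gamma_i)$, not depending on $\sigma$, such that $c_i + c_i' = B_i$ and, for $i = \sigma(k)$,
\[
\psi_\sigma(k) - \psi_\sigma(k-1) = \tr(\alpha_{k-1} c_i + \alpha_k c_i') + O(\gamma_i^2).
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $W_0$ be any $d \times r$ matrix with range $\ran E(P)$. Then $W_t = g_t^{-1} W_0$ has range $\ran E(P_t)$, and $W_t' = - X(t) W_t$. The map $Y_t = E_* W_t$ is an isomorphism from $\mf{C}^r$ to $\ran E_*$, and $W_t = \Gamma_t Y_t$. So $Y_t' = - E_* X(t) \Gamma_t Y_t$, and in a fixed basis of $\ran E_*$, Liouville's formula gives
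\begin{equation}
\label{Eq:Liouville}
\frac{d}{dt} \log \det Y_t = - \tr (E_* X(t)) - \psi_\sigma'(t).
\end{equation}
Since $W_n = P^{-1} W_0$, integrating over $[0,n]$ gives (i).

For (ii), mark the objects associated with $\tilde{\sigma}$ by a tilde, and take $W_0 = E(P) \tilde{W}_0$. On $[0,j]$ we have $g_t = \tilde{g}_t$. So $W_t = E(P_t) \tilde{W}_t$ and $Y_t = R_t \tilde{Y}_t$, where $R_t$ is the restriction of $E_* E(P_t) \tilde{\Gamma}_t$ to $\ran E_*$. We have $R_t = 1 + O(\eta)$ for all $t \in [0,j]$. In particular $W_0$ has rank $r$, so \eqref{Eq:Liouville} applies to it. Hence $\psi_{\tilde{\sigma}}' - \psi_\sigma' = \frac{d}{dt} \log \det R_t$ on $[0,j]$, and (ii) follows.

For (iii), differentiating $W = \Gamma Y$ gives $\alpha' = - (1 - \Gamma) X \Gamma$. Substitute $\Gamma = E_* + \alpha$, and use $\alpha = (1 - E_*) \alpha E_*$. On $(k-1, k)$ this gives
\[
\alpha' = [\alpha, X_i] - (1 - E_*) X_i E_* + B_i \alpha - \alpha B_i + \alpha B_i \alpha = \mc{L}_i \alpha + O(\gamma_i),
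\]
where $\mc{L}_i Z = [Z, X_i]$. Thus $\alpha_{k-1+s} = e^{s \mc{L}_i} \alpha_{k-1} + O(\gamma_i)$ for $0 \leq s \leq 1$. The function $w(z) = \frac{1}{z} - \frac{1}{e^z - 1}$ is holomorphic near $0$, and $\frac{e^z - 1}{z} = 1 + w(z) (e^z - 1)$. Therefore
\[
\int_{k-1}^k \alpha_t \, dt = \alpha_{k-1} + w(\mc{L}_i) (\alpha_k - \alpha_{k-1}) + O(\gamma_i).
\]
Define $c_i'$ by $\tr(Z c_i') = \tr \bigl( (w(\mc{L}_i) Z) B_i \bigr)$ for all $Z$, and let $c_i = B_i - c_i'$.
\end{proof}

The two sums arising from (iii) will be estimated by the following standard martingale bound.

\begin{Lemma}
\label{Lemma:Sampling}
Let $c_1, \ldots, c_n$ be any matrices, with average $\bar{c}$, let $\sigma$ be uniform in $S(n)$, and $\ell \leq n$. For $k \leq \ell$, let $T_k$ be a matrix of norm at most $1$ which is determined by $\sigma(1), \ldots, \sigma(k-1)$, by $\sigma(\ell + 1), \ldots, \sigma(n)$, and by a random variable independent of $\sigma$. Then
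\[
\Ex \max_{j \leq \ell} \Bigl\| \sum_{k=1}^j T_k (c_{\sigma(k)} - \bar{c}) \Bigr\|_2 \leq 4 \Bigl( \sum_{i=1}^n \norm{c_i}_2^2 \Bigr)^{1/2}.
\]
\end{Lemma}

\begin{proof}
We may assume that $\bar{c} = 0$. Let $v = \sum_i \norm{c_i}_2^2$. Given the variables which determine $T_k$, the conditional mean of $c_{\sigma(k)}$ is $\mu_k = \frac{1}{\ell - k + 1} \sum_{j=k}^\ell c_{\sigma(j)}$. Distinct terms of this sum have nonpositive expected inner product, so $\Ex \norm{\mu_k}_2^2 \leq v/(n (\ell - k + 1))$. Hence $\sum_k \Ex \norm{\mu_k}_2 \leq 2 \sqrt{v}$. The martingale $\sum_{k \leq j} T_k (c_{\sigma(k)} - \mu_k)$ has second moment at most $v$. By Doob's inequality, it contributes at most $2 \sqrt{v}$.
\end{proof}

From now on $\ell = n/m$. For $0 \leq b < m$, let $\sigma^b$ be the cyclic shift of $\sigma$ by $b \ell$. The norm
\[
\norm{Z}_{\mathrm{out}} = \max_{\ell \leq k \leq n} \norm{\Ad(h_k) Z}
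\]
depends only on $\sigma(\ell+1), \ldots, \sigma(n)$. Call $\sigma$ \emph{tame} if $\sigma \in \Omega$ and, for all $Z$ and all $0 \leq k \leq \ell$,
\[
\norm{\Ad(g_k^{-1}) Z} \leq K \norm{Z}_{\mathrm{out}}, \qquad \norm{\Ad(h_k) Z} \leq K \norm{Z}_{\mathrm{out}}.
\]

\begin{Lemma}
\label{Lemma:Tame}
If $\sigma \in \Omega$, at most $D$ of the shifts $\sigma^0, \ldots, \sigma^{m-1}$ fail to be tame. Moreover
\[
\Ex \Bigl[ \one_{\set{\sigma \text{ is tame}}} \max_{j = 0, \ldots, \ell} \abs{\psi_\sigma(j)} \Bigr] \leq C \eta.
\]
\end{Lemma}

\begin{proof}
Apply Lemma~\ref{Lemma:Norms} to $\norm{Z}_{(b)} = \max_{b \ell \leq k \leq (b+1) \ell} \norm{\Ad(g_k^{-1}) Z}$, and replace $Z$ by $\Ad(g_{b \ell}) Z$. For all but at most $D$ indices $b$, we get
\[
\max_{k \leq \ell} \norm{\Ad(g_k(\sigma^b)^{-1}) Z} \leq D \max_{k \notin (b \ell, (b+1) \ell)} \norm{\Ad(g_k^{-1} g_{b \ell}) Z}.
\]
The matrix $g_k^{-1} g_{b \ell}$ equals $h_{n - b \ell + k}(\sigma^b)$ for $k \leq b \ell$, and $P_k^{-1} h_{k - b \ell}(\sigma^b)$ for $k \geq (b+1) \ell$. So the right side is at most $D \kappa$ times the norm $\norm{Z}_{\mathrm{out}}$ associated with $\sigma^b$. Since $h_k = P_k g_k^{-1}$ for every permutation, it follows that $\sigma^b$ is tame.

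Next, by Lemma~\ref{Lemma:Phase}(iii),
\[
\psi_\sigma(j) = \sum_{k=1}^j \tr \bigl(\alpha_{k-1} c_{\sigma(k)} + \alpha_k c'_{\sigma(k)}\bigr) + O(\eta^2).
\]
Denote averages over $i$ by a bar. If $c_i, c_i'$ are replaced by $\bar{c}, \bar{c}'$, the sum becomes
\[
\sum_{k=1}^j \tr(\alpha_{k-1} \bar{B}) + \tr \bigl((\alpha_j - \alpha_0) \bar{c}'\bigr) = O(\eta),
\]
because $\bar{B} = O(1/n)$. So it remains to estimate
\begin{equation}
\label{Eq:Two-sums}
\sum_{k=1}^j \alpha_{k-1} (c_{\sigma(k)} - \bar{c}) \quad \text{and} \quad \sum_{k=1}^j \alpha_k (c'_{\sigma(k)} - \bar{c}').
\end{equation}
Lemma~\ref{Lemma:Sampling} does not apply directly, since $\alpha_k$ depends on the whole product $P$. We remove this dependence by the mean value property. The bounded open set
\[
\mc{K} = \set{Z : \norm{\Ad(h_k) Z - M} < 2 \eta \text{ for } \ell \leq k \leq n}
\]
is determined by $\sigma(\ell+1), \ldots, \sigma(n)$. Let $\hat{\alpha}(Z) = \alpha(Z)$ if $\norm{Z - M} \leq (3K + 1) \eta$, and $\hat{\alpha}(Z) = 0$ otherwise. Thus $\norm{\hat{\alpha}} \leq C \eta$ everywhere. Put
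\[
\Sigma_j(Z) = \sum_{k=1}^j \hat{\alpha} \bigl(\Ad(g_{k-1}^{-1}) Z\bigr) (c_{\sigma(k)} - \bar{c}).
\]
Suppose that $\sigma$ is tame, and let $\mc{B}$ be the open unit ball of $\norm{\cdot}_{\mathrm{out}}$. Then
\[
P + \eta \mc{B} \subseteq \mc{K} \subseteq P + 3 \eta \mc{B}.
\]
By tameness, for $Z \in \mc{K}$ and $k \leq \ell$, both $\Ad(g_k^{-1}) Z$ and $\Ad(h_k) Z$ are within $3 K \eta$ of $P_k$. So the cutoff is inactive, $\Sigma_j$ is holomorphic on $\mc{K}$, and $\Sigma_j(P)$ is the first sum in \eqref{Eq:Two-sums}. The ball $\mc{B}$ is convex and invariant under multiplication by scalars of modulus one, so $\Sigma_j(P)$ is the average of $\Sigma_j$ over $P + \eta \mc{B}$. Comparing volumes in real dimension $2D$,
\[
\max_{j \leq \ell} \norm{\Sigma_j(P)} \leq \frac{3^{2D}}{\operatorname{vol} \mc{K}} \int_{\mc{K}} \max_{j \leq \ell} \norm{\Sigma_j(Z)} \, dZ.
\]
Now, for arbitrary $\sigma$, draw $Z$ uniformly from $\mc{K}$ using randomness independent of $\sigma$, with $Z = 0$ if $\mc{K}$ is empty. Lemma~\ref{Lemma:Sampling} applies to $\Sigma_j(Z)$, and gives
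\[
\Ex \Bigl[ \one_{\set{\sigma \text{ is tame}}} \max_{j \leq \ell} \norm{\Sigma_j(P)} \Bigr] \leq C \eta \Bigl( \sum_i \gamma_i^2 \Bigr)^{1/2} \leq C \eta^2.
\]
The second sum in \eqref{Eq:Two-sums} is a difference of two sums of the form
\[
\sum_{k=j+1}^\ell \hat{\alpha} \bigl(\Ad(h_k) Z\bigr) (c'_{\sigma(k)} - \bar{c}'),
\]
evaluated at $Z = P$. Here $h_k$ is determined by $\sigma(k+1), \ldots, \sigma(n)$. So the same argument applies, with the first $\ell$ positions read backwards.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Rigid}]
Proposition~\ref{Prop:Commute} gives \eqref{Eq:Commute}. For $\sigma \in \Omega$ we have $\det (P|_{\ran E(P)}) = \lambda^r + O(\eta)$, and also $\tr (E_* \sum_i X_i) = \tr(EA) + O(\eta)$. So by Lemma~\ref{Lemma:Phase}(i), it suffices to find one $\sigma \in \Omega$ with $\psi_\sigma(n) = O(\eta)$.

Let $x = C_0 \eta$, where $C_0$ is a large constant. Call a sequence of $j \leq \ell$ distinct indices \emph{heavy} if some $\sigma \in \Omega$ beginning with this sequence has $\abs{\psi_\sigma(j)} \geq 2x$. By Lemma~\ref{Lemma:Phase}(ii), every $\sigma \in \Omega$ beginning with it then has $\abs{\psi_\sigma(j)} > x$. Let $\mc{A}_b$ be the event that $\sigma^b$ begins with a heavy sequence. These events impose the same condition on $m$ disjoint blocks of positions, so they are exchangeable. By Lemma~\ref{Lemma:Tame} and Markov's inequality, at most $D$ of them occur, except on an event of probability at most $\delta = \eta^2 + C m / C_0$. Counting the ordered pairs of events which occur, we get
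\begin{equation}
\label{Eq:Pairs}
\Prob{\mc{A}_0 \cap \mc{A}_{m-1}} \leq \frac{D^2}{m (m-1)} + \delta.
\end{equation}

On $\mc{A}_0$, let $\tau \leq \ell$ be the length of the shortest heavy initial segment of $\sigma$, and put $\tau = \infty$ otherwise. This is a stopping time. Suppose that $\sigma \in \Omega$ and $\abs{\psi_\sigma(\ell)} > 5x$. Then $\tau \leq \ell$ and $\abs{\psi_\sigma(\tau - 1)} < 2x$. One step changes $\psi_\sigma$ by $O(\eta^2)$, so $\abs{\psi_\sigma(\tau)} < 3x$, and $\abs{\psi_\sigma(\ell) - \psi_\sigma(\tau)} > 2x$. The cyclic shift of $\sigma$ by $\tau$ lies in $\Omega$. It shows that the sequence $\sigma(\tau + 1), \ldots, \sigma(\tau + \ell)$ has a heavy initial segment.

Given $\tau \leq \ell$ and $\sigma(1), \ldots, \sigma(\tau)$, this sequence has the same distribution as $\sigma(n - \ell + 1), \ldots, \sigma(n)$. Therefore
\[
\Prob{\sigma \in \Omega, \ \abs{\psi_\sigma(\ell)} > 5x} \leq \Prob{\mc{A}_0 \cap \mc{A}_{m-1}}.
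\]
Since $\psi_\sigma(n) = \sum_b \psi_{\sigma^b}(\ell)$, a union bound and \eqref{Eq:Pairs} give
\[
\Prob{\sigma \in \Omega, \ \abs{\psi_\sigma(n)} \leq 5 m x} \geq 1 - \eta^2 - \frac{D^2}{m-1} - m \delta = \frac{1}{2} - \eta^2 - m \delta.
\]
This is positive for $C_0$ large and $\eta$ small.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{Thm:Main}]
It remains to show that (a) implies (b). We have $\det M = \lim \det \Pi_n = e^{\tr A}$, so $M$ is invertible. Let $0 < \eta \leq \eta_0$. The $\Pi_n$ are independent, so by the second Borel--Cantelli lemma, $\sum_n \Prob{\norm{\Pi_n - M} > \eta} < \infty$. Hence these probabilities are at most $\eta^2/n$ for infinitely many $n$. For any sufficiently large such $n$, the matrices $X_i = A_{i,n}/n$ satisfy \eqref{Eq:Hyp}. By Theorem~\ref{Thm:Rigid}, $\abs{\lambda^r - e^{\tr(EA)}} \leq C \eta$. Now let $\eta \rightarrow 0$.
\end{proof}

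Our last example describes what happens on either side of the range of growth rates in Theorem~\ref{Thm:Main}.

\begin{Example}
\label{Example:Sharp}
If $L^\infty_n = o(\sqrt{n})$, the only possible limit is $e^A$. This agrees with the estimate quoted in \cite[Remark~5]{AN}, and can be seen directly as follows. The matrices $c_i = e^{A_{i,n}/n} - 1$ satisfy $\sum_i \norm{c_i}^2 \rightarrow 0$ and $\sum_i c_i \rightarrow A$, and the partial products satisfy $g_j = 1 + \sum_{k \leq j} g_{k-1} c_{\sigma(k)}$. Stop at the first time when $\norm{g_j} > e^{\norm{A}} + 1$. By Lemma~\ref{Lemma:Sampling} with $\ell = n$,
\[
g_j = 1 + \frac{1}{n} \sum_{k \leq j} g_{k-1} A + o(1)
\]
in probability, uniformly up to and including that time. Gronwall's inequality gives $g_j = e^{jA/n} + o(1)$ in the same range. So with probability tending to $1$ we never stop, and $\Pi_n \rightarrow e^A$ in probability.

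If the assumption $L^\infty_n = o(n)$ is dropped, every $M$ with $\det M = e^{\tr A}$ is a limit. Indeed, the matrices
\[
\begin{pmatrix} 2 \pi \ii & z \\ 0 & 0 \end{pmatrix}, \qquad \begin{pmatrix} - 2 \pi \ii & 0 \\ 0 & 0 \end{pmatrix},
\]
padded with zeros to size $d$, both have exponential $1$. Up to similarity, their sum is an arbitrary nilpotent of rank one, and such nilpotents span the traceless matrices. It follows that any matrix with trace in $2 \pi \ii \mf{Z}$ is a finite sum of matrices with exponential $1$. Write $A - \log M = Z_1 + \cdots + Z_k$ in this way. The row $n \log M, n Z_1, \ldots, n Z_k, 0, \ldots, 0$ has average $A$, and all of its permuted products are equal to $M$.
\end{Example}

\end{document}
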